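# Duelling Bandits with Weak Regret: Horizon-Free Bounds and a Sharp Threshold for Link Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that compares two of $K$ actions per round suffers weak regret only through the better of the two. Hilgendorf (2018) bounded this regret by $O(\sqrt{KT\log K})$ in adversarial environments, for utilities with a linear link and for the Borda winner. That work left open whether one algorithm can also exploit stochastic environments, and whether the link can be nonlinear.

We answer both questions for the utility-based setting. First, we give a parameter-free algorithm whose weak regret against any action $a$ is $O(\sum_{i\ne a}\sqrt{N_i})$, where $N_i$ is the expected number of rounds in which $i$ is the first action. This holds for arbitrary sequences of preference matrices. It gives the optimal $O(\sqrt{KT})$ in the worst case, and $O(\sum_{i\neq a}1/\Delta_i)$ when $a$ wins by margins $\Delta_i$. The latter bound improves the best previous ones in terms of these margins, for duelling bandits and for decoupled bandits, by a factor of up to $\sqrt K$.

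Second, we determine exactly which links permit sublinear weak regret against adversarial utilities in $[0,1]$. For example, the Bradley–Terry link does if and only if $K\le14$, and the probit link does if and only if $K\le7$.

## Notation

| Symbol | Definition |
|---|---|
| $K,\ T,\ [K]$ | Number of actions, horizon, the set $\{1,\dots,K\}$ |
| $A_t,B_t,Y_t$ | Actions played and outcome observed in round $t$ |
| $G^t,\ x_t$ | Matrix of expected outcomes, utility vector |
| $g,\ \rho$ | Link function, its slope ratio |
| $R_a(T)$ | Expected weak regret against action $a$ |
| $S_a(T)$ | Expected regret of the first action against $a$ |
| $R^U(T),\ R^B(T)$ | Expected utility-based and Borda weak regret |
| $N_i$ | $\sum_{t\le T}\Pr[A_t=i]$ |
| $\Delta_i,\ H$ | Gap of action $i$, and $\sum_{i\ne a}1/\Delta_i$ |
| $e_i$ | The $i$-th unit vector |

## 1 Introduction

In the duelling bandits problem, a learner repeatedly presents two actions and is told which one was preferred. Weak regret (Yue et al., 2012) models a user who is satisfied as long as one of the two is good. The learner can then use one action to exploit and the other to explore.

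Hilgendorf (2018) studied this criterion in adversarial environments. His algorithm `Exp3+UnifK-1` comes with the bound $\sqrt{3(K-1)T\log K}$ for utilities under the linear link, and a bound of the same order for the Borda winner. The logarithm can be removed with tools that are now standard, and the remaining $\sqrt{KT}$ is unavoidable. Further progress must therefore adapt to the instance or enlarge the model. We do both.

**An adaptive bound.** Theorem 5.1 replaces $\sqrt{KT\log K}$ by $\sum_{i\ne a}\sqrt{N_i}$, with no logarithm of $K$ or $T$. This quantity is at most $\sqrt{KT}$. If $a$ beats every other action $i$ by a margin $\Delta_i$, the regret is $O(H)$ with $H=\sum_{i\ne a}1/\Delta_i$. Table 1.1 compares this with earlier results.

| Work | Feedback | Adversarial | With gaps |
|---|---|---|---|
| Hilgendorf (2018) | duels | $\sqrt{KT\log K}$ | – |
| Saha and Gaillard (2022) | duels | $\sqrt{KT}$ | $H\log T$ |
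| Saad et al. (2024) | duels | – | $\sqrt{KH/\Delta_{\min}}$ |
| Rouyer and Seldin (2020), Kim et al. (2026) | decoupled | $\sqrt{KT}$ | $K/\Delta_{\min}$ |
| Jin et al. (2023) | decoupled | $\sqrt{KT}$ up to logarithms | $\sqrt{K\sum_i\Delta_i^{-2}}$ |
| **This work** | either | $\sqrt{KT}$ | $H$ |

*Table 1.1: Orders of regret bounds.*

We always have
$$H\le\sqrt{K\textstyle\sum_i\Delta_i^{-2}}\le\sqrt{KH/\Delta_{\min}}\le K/\Delta_{\min}.$$
If two gaps equal $1/K$ and the others equal $1/2$, then $H=\Theta(K)$, while the other three quantities are $\Omega(K^{3/2})$.

**Nonlinear links.** Let $\rho$ be the ratio of the smallest to the largest slope $g(d)/d$ of the link. Theorem 5.3 shows that sublinear weak regret is possible exactly when $\rho\ge(K-2)/(K-1)$. Throughout this range the bound $\sqrt{3(K-1)T\log K}$ is attainable, after normalising the link by its largest slope.

Section 2 reviews prior work, Section 3 fixes the model, and Section 4 gives the algorithms. Section 5 contains the upper and lower bounds, and Section 6 discusses their limits. Two technical lemmas are proved in the appendices.

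## 2 Prior Work

### 2.1 Multi-Armed Bandit Problem

**`INF` and `Tsallis-INF`.** Audibert and Bubeck (2009) obtained regret $O(\sqrt{KT})$ with implicitly normalised weights, and used the normalising constant as a potential. Zimmert and Seldin (2021) showed that the $1/2$-Tsallis version also has logarithmic regret in stochastic environments. We use the potential of the former work and the self-bounding argument of the latter.

**`Decoupled-Tsallis-INF`.** In the decoupled problem (Avner et al., 2012), the learner suffers the loss of one action and observes that of another. Rouyer and Seldin (2020) obtained a horizon-free stochastic bound together with the minimax rate. They exploit with a $2/3$-Tsallis distribution $p$ and explore in proportion to $p^{2/3}$. Jin et al. (2023) sharpened the stochastic bound with action-dependent learning rates, and Kim et al. (2026) gave a perturbation-based alternative.

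Our two distributions stand in the same relation as those of Rouyer and Seldin. The difference is that we impose the implicit normalisation on the *exploration* distribution. This amounts to a non-separable regulariser, and it removes $K$ from the learning rate.

### 2.2 Duelling Bandits Problem

**`Sparring`, `REX3` and `Versatile-DB`.** Letting learners play against each other, or against themselves, goes back to Ailon et al. (2014), Dudík et al. (2015) and Gajane et al. (2015). Our use of skew-symmetry comes from this line of work. With `Tsallis-INF` as the learner, sparring has strong regret $O(\sqrt{KT})$, and $O(H\log T)$ in the presence of gaps. This was shown by Zimmert and Seldin (2021) for utilities and by Saha and Gaillard (2022) for general preferences.

**`Exp3+UnifK-1`.** Hilgendorf (2018) draws the first action by exponential weights and the second uniformly from the rest. Our second algorithm keeps this sampling rule and changes the estimator.

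**`WS-W`, `WR-TINF` and `TG-ITE`.** Chen and Frazier (2017) proved horizon-free weak regret for stationary preferences with a Condorcet winner. Saad et al. (2024) obtained the bound in Table 1.1 with the Tsallis-based `WR-TINF`, and a worst-case lower bound of order $K/\Delta_{\min}$. Their second algorithm, `WR-EXP3-IX`, profits from large margins between suboptimal actions, so its guarantee is not comparable with ours. Wang and Ding (2026) bound the number of rounds without the winner by $O(K\Delta^{-2}\log(1/\Delta))$, where $\Delta$ is the smallest margin of any pair.

## 3 Definitions

### 3.1 Generation of Outcomes

Before play, the environment fixes skew-symmetric matrices $G^1,G^2,\ldots\in[-1,1]^{K\times K}$. In round $t$ the learner picks $A_t,B_t\in[K]$. If they differ, it observes a fresh outcome $Y_t\in\{-1,1\}$ with mean $G^t_{A_tB_t}$, where $1$ means that $A_t$ won. Otherwise $Y_t=0$. The deterministic outcome matrices of Hilgendorf (2018) are the case in which all off-diagonal entries are $\pm1$.

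In the *utility-based setting*, $G^t_{ij}=g(x_t^i-x_t^j)$ for arbitrary $x_t\in[0,1]^K$. The *link* $g:[-1,1]\to[-1,1]$ is odd and is positive on $(0,1]$. The linear link is $g(d)=d$. Put
$$m=\inf_{0<d\le1}\frac{g(d)}d,\qquad M=\sup_{0<d\le1}\frac{g(d)}d,\qquad \rho=\frac mM,$$
with $\rho=0$ if $M=\infty$.

### 3.2 Notions of Regret

For an action $a$, let
$$R_a(T)=\mathbb E\sum_{t=1}^T\min\{G^t_{aA_t},G^t_{aB_t}\},\qquad S_a(T)=\mathbb E\sum_{t=1}^TG^t_{aA_t}.$$
Clearly $R_a\le S_a$. If $G^t$ is constant and $a$ is its Condorcet winner, then $R_a$ is the usual weak regret, up to a factor of two from our $\pm1$ scale.

The utility-based and Borda weak regrets are
$$R^U(T)=\max_a\mathbb E\sum_{t=1}^T\Big(x_t^a-\max\{x_t^{A_t},x_t^{B_t}\}\Big),$$
$$R^B(T)=\max_a\mathbb E\sum_{t=1}^T\Big(\min\{\ell_t^{A_t},\ell_t^{B_t}\}-\ell_t^a\Big),\qquad \ell_t^i=\frac12+\frac1{2K}\sum_jG^t_{ji}.$$
These are the two quantities bounded by Hilgendorf (2018). Under the linear link, $R^U=\max_aR_a$.

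## 4 Algorithms

### 4.1 `Power+TINF` (Main Contribution)

For $\sigma>0$ and $L\in\mathbb R^K$, let $\lambda(\sigma,L)$ be the unique $\lambda>-\min_iL^i$ with $\sum_i\sigma^2/(\lambda+L^i)^2=1$. Define
$$q^i=\frac{\sigma^2}{(\lambda+L^i)^2},\qquad W=\sum_i(q^i)^{3/2},\qquad p^i=\frac{(q^i)^{3/2}}W. \tag{4.1}$$
Here $q$ is the distribution of `Tsallis-INF`, and $p$ is a more concentrated version of it. Note that $K^{-1/2}\le W\le1$.

> **Algorithm 1: `Power+TINF`.** Set $L_0=0$. For $t=1,2,\dots$:
> 1. Compute $q_t,W_t,p_t$ from (4.1) with $\sigma_t=3\sqrt t$ and $L_{t-1}$.
> 2. Draw $A_t\sim p_t$ and $B_t\sim q_t$ independently, and observe $Y_t$.
> 3. Set $\tilde\ell_t^i=\dfrac{\mathbf 1(B_t=i)}{q_t^i}\cdot\dfrac{1+Y_t}2$ and $L_t=L_{t-1}+\tilde\ell_t$.

For nonlinear links we also use a version *diluted at rate* $s\in(0,1]$. Each round is independently active with probability $s$. An active round performs the next iteration of Algorithm 1. An inactive round draws $A_t$ from the distribution $p$ of that pending iteration, draws $B_t$ uniformly from $[K]\setminus\{A_t\}$, and updates nothing.

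### 4.2 `Hedge+UnifK-1`

This algorithm attributes each outcome to the second action, whereas `Exp3+UnifK-1` attributes it to the first. It does not need to know the link.

> **Algorithm 2: `Hedge+UnifK-1`.** Set $L_0=0$ and $\eta=\sqrt{4\log K/(3(K-1)T)}$. For $t=1,\dots,T$:
> 1. Draw $A_t\sim p_t$, where $p_t^i\propto\exp(-\eta L_{t-1}^i)$.
> 2. Draw $B_t$ uniformly from $[K]\setminus\{A_t\}$, and observe $Y_t$.
> 3. Set $\tilde\ell_t^i=(K-1)\mathbf 1(B_t=i)Y_t$ and $L_t=L_{t-1}+\tilde\ell_t$.

## 5 Theoretical Results

### 5.1 Arbitrary Preferences and the Linear Link

**Theorem 5.1.** *For every sequence $(G^t)$, every action $a$ and every $T$, Algorithm 1 satisfies*
$$R_a(T)\le S_a(T)\le\min\Big\{10\sqrt{KT},\ \ 60\sum_{i\ne a}\sqrt{N_i}\Big\}.$$
*In particular, $R^U(T)\le10\sqrt{KT}$ under the linear link.*

*Proof.* Write $\mathbb E_t$ for the expectation given the first $t-1$ rounds. Then $\mathbb E_t\tilde\ell_t^i=\frac12+\frac12\sum_jp_t^jG^t_{ji}$. Skew-symmetry gives $\mathbb E_t\langle p_t,\tilde\ell_t\rangle=\frac12$, and therefore
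$$S_a(T)=2\,\mathbb E\Big[\sum_{t=1}^T\langle p_t,\tilde\ell_t\rangle-L_T^a\Big]. \tag{5.1}$$

We use $\lambda$ as a potential. For a probability vector $w$, put $\|w\|_{2/3}=(\sum_i(w^i)^{2/3})^{3/2}$. With $z^i=\lambda(\sigma,L)+L^i$, Hölder's inequality gives
$$\|w\|_{2/3}\le\langle w,z\rangle\Big(\sum_i(z^i)^{-2}\Big)^{1/2}=\frac{\lambda(\sigma,L)+\langle w,L\rangle}\sigma .$$
At $w=p$, both sides equal $1/W$. Hence
$$\lambda(\sigma,L)=\max_w\big\{\sigma\|w\|_{2/3}-\langle w,L\rangle\big\},$$
and the maximum is attained at $p$. Set $\sigma_0=0$ and $\lambda(0,0)=0$. Evaluating at $w=p_t$ yields
$$\lambda(\sigma_t,L_{t-1})-\lambda(\sigma_{t-1},L_{t-1})\le(\sigma_t-\sigma_{t-1})/W_t.$$

Define $D_t=\lambda(\sigma_t,L_t)-\lambda(\sigma_t,L_{t-1})+\langle p_t,\tilde\ell_t\rangle$. Since $q^a\le1$ in (4.1), we have $\lambda(\sigma_T,L_T)\ge\sigma_T-L_T^a$. Telescoping now gives
$$\sum_{t=1}^T\langle p_t,\tilde\ell_t\rangle-L_T^a\le\sum_{t=1}^TD_t+\sum_{t=1}^T(\sigma_t-\sigma_{t-1})\frac{1-W_t}{W_t}. \tag{5.2}$$
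The first sum is controlled by the following lemma, proved in Appendix A.

**Lemma 5.1.** *Let $\sigma\ge3$, let $q,W,p$ be as in (4.1), and put*
$$d_b=\sup_{0\le v\le1/q^b}\big\{\lambda(\sigma,L+ve_b)-\lambda(\sigma,L)+p^bv\big\}.$$
*Then, for every $a$,*
$$\sum_bq^bd_b\le\frac3{\sigma W}\min\{1,\,3(1-q^a)\}.$$

Let $y_t=1-q_t^a$. The lemma gives
$$\mathbb E_tD_t\le\frac{\min\{1,3y_t\}}{W_t\sqrt t}.$$
As $1/W_t\le\sqrt K$, the two sums in (5.2) have expectations at most $2\sqrt{KT}$ and $3\sqrt{KT}$. With (5.1), this proves the first bound.

For the second bound, use $\sigma_t-\sigma_{t-1}\le3/\sqrt t$ and $1-W_t\le1-(1-y_t)^{3/2}\le\frac32y_t$. These give
$$\mathbb E\Big[\sum_{t=1}^T\langle p_t,\tilde\ell_t\rangle-L_T^a\Big]\le\frac{15}2\,\mathbb E\sum_{t=1}^T\frac{y_t}{W_t\sqrt t}. \tag{5.3}$$
The next lemma, proved in Appendix B, bounds this sum without losing a logarithm.

**Lemma 5.2.** *Let $q_1,\dots,q_T$ be any positive probability vectors. Put $W_t=\sum_i(q_t^i)^{3/2}$ and $p_t^i=(q_t^i)^{3/2}/W_t$. Then, for every $a$,*
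$$\sum_{t=1}^T\frac{1-q_t^a}{W_t\sqrt t}\le4\sum_{i\ne a}\Big(\sum_{t=1}^Tp_t^i\Big)^{1/2}.$$

Since $\mathbb E\sum_tp_t^i=N_i$, Jensen's inequality bounds (5.3) by $30\sum_{i\ne a}\sqrt{N_i}$. Equation (5.1) completes the proof. ∎

### 5.2 Settings with Gaps

The next result needs neither stationarity nor transitivity, and it allows the gap condition to be violated in some rounds.

**Theorem 5.2.** *Fix an action $a$ and any numbers $\Delta_i>0$ for $i\ne a$. Let*
$$H=\sum_{i\ne a}\frac1{\Delta_i},\qquad C=\sum_{t=1}^T\max_{i\ne a}\,(\Delta_i-G^t_{ai})_+ .$$
*Algorithm 1, which knows none of these quantities, satisfies*
$$R_a(T)\le S_a(T)\le3600H+60\sqrt{HC}.$$
*In particular, its weak regret against a Condorcet winner with gaps $\Delta_i$ is $O(H)$, uniformly in $T$.*

*Proof.* Write $S=S_a(T)$. By the definition of $C$, we have $\sum_{i\ne a}\Delta_iN_i\le S+C$. Theorem 5.1 and the Cauchy–Schwarz inequality give $S\le60\sqrt{H(S+C)}$. If $S>0$, then $S^2\le3600HS+3600HC$, which implies the claim. ∎

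The same analysis covers decoupled bandits. There the learner suffers the loss of $A_t$ and observes the loss of $B_t$, both in $[0,1]$. Replace $(1+Y_t)/2$ in Algorithm 1 by the observed loss. The left side of (5.3) is then the regret against $a$. The bounds on that expression used only that the feedback lies in $[0,1]$, so the regret is at most
$$\min\Big\{5\sqrt{KT},\ 30\sum_{i\ne a}\sqrt{N_i}\Big\}.$$
In a stochastic environment with unique best action $a$, the regret equals $\sum_{i\neq a}\Delta_iN_i$. The argument above then bounds it by $900H$.

### 5.3 Utility-Based Setting with a General Link

Under a nonlinear link, the action with the highest total utility need not win more often than the others. A second action that is sometimes the best one can compensate for this distortion. The next theorem says exactly when it can.

**Theorem 5.3.** *Let $K\ge3$, let $g$ be any link, and put $s=1-(K-1)(1-\rho)$.*

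1. *If $s\ge0$, Algorithm 2 satisfies $R^U(T)\le M^{-1}\sqrt{3(K-1)T\log K}$.*
2. *If $s>0$, Algorithm 1 diluted at rate $s$ satisfies $R^U(T)\le10M^{-1}\sqrt{KT/s}$.*
3. *If $s<0$, there is $c=c(g,K)>0$ such that, for every $T$ and every algorithm, some utility sequence gives $R^U(T)\ge cT$.*

*Proof.* Suppose first that $s\ge0$. Then $\rho\ge\frac12$, so $0<m\le M<\infty$. Given the past and $A_t$, both algorithms choose each action other than $A_t$ as $B_t$ with probability at least $(1-s)/(K-1)=1-\rho$.

Fix $a$ and let $d=x_t^a-x_t^{A_t}$.

- If $d\le0$, the regret of the round against $a$ is at most $d\le g(d)/M$.
- If $d>0$, it is at most $d\,\mathbf 1(B_t\ne a)$, whose conditional mean is at most $\rho d\le g(d)/M$.

Summing over the rounds gives
$$R^U(T)\le M^{-1}\max_aS_a(T). \tag{5.4}$$

*Part 1.* It suffices to show that $S_a(T)\le\sqrt{3(K-1)T\log K}$. If $\eta(K-1)>1$, this bound exceeds $T$ and is trivial. Otherwise $|\eta\tilde\ell_t^i|\le1$. Since $e^{-u}\le1-u+\frac34u^2$ for $u\ge-1$,
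$$-\eta L_T^a-\log K\le\sum_t\log\sum_ip_t^ie^{-\eta\tilde\ell_t^i}\le-\eta\sum_t\langle p_t,\tilde\ell_t\rangle+\frac34\eta^2\sum_{t,i}p_t^i(\tilde\ell_t^i)^2 .$$
Here $\mathbb E_t\tilde\ell_t^i=\sum_jp_t^jG^t_{ji}$. Thus $\mathbb E_t\langle p_t,\tilde\ell_t\rangle=0$ and $-\mathbb EL_T^a=S_a(T)$. Also $\mathbb E_t(\tilde\ell_t^i)^2\le K-1$. Therefore
$$S_a(T)\le\frac{\log K}\eta+\frac34\eta(K-1)T=\sqrt{3(K-1)T\log K}.$$

*Part 2.* Condition on the set $I$ of active rounds. These rounds form a run of Algorithm 1 on a fixed sequence, so Theorem 5.1 gives
$$\mathbb E\Big[\sum_{t\in I}G^t_{aA_t}\,\Big|\,I\Big]\le10\sqrt{K|I|}.$$
The event $t\in I$ is independent of $A_t$. Taking expectations and applying Jensen's inequality yields $sS_a(T)\le10\sqrt{KsT}$. Now apply (5.4).

*Part 3.* Since $\rho<\frac{K-2}{K-1}$, there are $u,v\in(0,1]$ with
$$r=\frac{g(u)/u}{g(v)/v}<\frac{K-2}{K-1}.$$
Put $\xi=\frac{K-2}{K-1}-r\in(0,1)$. Choose $\alpha,\beta>0$ with $\alpha+\beta=\frac12$ and $\alpha g(u)=\beta g(v)$, so that $\beta v=r\alpha u$. Put $\gamma=\alpha u\xi/4$.

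Consider $K$ environments, each of which draws its utility vectors independently across rounds.

- Environment $1$ draws $e_1$ with probability $\gamma$, and $0$ otherwise.
- Environment $a\ne1$ draws $e_1$, $ue_a$ and $v\sum_{j\neq a}e_j$ with probabilities $\gamma$, $\alpha$ and $\beta$ respectively, and $0$ otherwise.

As $\alpha g(u)=\beta g(v)$, each pair has the same expected outcome in all $K$ environments. The learner's actions thus have the same law in all of them.

Let $f_i$ be the expected fraction of rounds whose pair contains $i$, and let $w=1-f_1$. Since $\sum_if_i\le2$, some $a\ne1$ has $f_a\le(1+w)/(K-1)$.

If $w>\xi$, the regret against action $1$ in environment $1$ is $\gamma wT\ge\gamma\xi T$. If $w\le\xi$, the regret against $a$ in environment $a$ is at least
$$T\big(\alpha u(1-f_a)-\beta v-\gamma\big)\ge T\Big(\alpha u\Big(\xi-\frac w{K-1}\Big)-\gamma\Big)\ge\gamma T .$$
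The utilities can be drawn before play, so some fixed sequence gives $R^U(T)\ge\gamma\xi T$. ∎

For a link that is concave on $[0,1]$, we have $\rho=g(1)/g'(0)$. This settles the two models named by Hilgendorf (2018).

| Link | $g(d)$ | $\rho$ | Sublinear weak regret is possible |
|---|---|---|---|
| Linear | $d$ | $1$ | for all $K$ |
| Bradley–Terry | $\tanh(d/2)$ | $0.9242\ldots\in(\frac{12}{13},\frac{13}{14})$ | if and only if $K\le14$ |
| Probit | $2\Phi(d)-1$ | $0.8556\ldots\in(\frac56,\frac67)$ | if and only if $K\le7$ |

The obstruction disappears when one action is always best. Suppose that $m>0$ and $x_t^a-x_t^i\ge\Delta_i$ for all $t$ and all $i\ne a$. Then $R^U\le S_a/m$ and $G^t_{ai}\ge m\Delta_i$. By Theorem 5.2, Algorithm 1 has $R^U(T)\le3600H/m^2$ for every $K$.

### 5.4 Lower Bounds and the Borda Setting

The following bounds use the standard change-of-measure argument of Auer et al. (2002). For equal gaps, part 3 recovers the order $K/\Delta$ of Saad et al. (2024).

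**Theorem 5.4.** *Let $T\ge K\ge3$ and fix any algorithm.*

1. *For every link, some utility sequence gives $R^U(T)\ge\sqrt{KT}/36$.*
2. *Some sequence of deterministic outcome matrices gives $R^B(T)\ge\sqrt{KT}/170$.*
3. *Let $0<\Delta_1\le\dots\le\Delta_{K-1}\le\frac12$ with $\Delta_2\le2\Delta_1$, and let $T\ge K/\Delta_1^2$. Some constant matrix has a Condorcet winner $a$ with exactly these gaps and*
$$R_a(T)\ge\frac1{1728}\max_k\frac k{\Delta_k}\ge\frac H{1728(1+\log K)}.$$

*Proof.* Each part uses a stationary reference environment and a random stationary alternative $\omega$. The alternative has a distinguished action $a$, which is uniform over a pool of $n$ actions. The expected outcomes differ only on pairs containing $a$. Where they differ, they are $0$ in the reference and at most $\varepsilon\le\frac12$ in absolute value in the alternative.

Each such duel contributes at most $-\frac12\log(1-\varepsilon^2)\le\varepsilon^2$ to the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)$. A pair contains at most two actions. By the chain rule, the divergence of the first $t-1$ rounds, averaged over $\omega$, is therefore at most $2\varepsilon^2(t-1)/n$. For any functions $f_\omega$ with values in $[0,1]$, the inequalities of Pinsker and Jensen give
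$$\operatorname*{avg}_\omega\mathbb E_\omega f_\omega(A_t,B_t)\ge\operatorname*{avg}_\omega\mathbb E_0f_\omega(A_t,B_t)-\varepsilon\sqrt{(t-1)/n}. \tag{5.5}$$
In particular, let $n\ge3$ and $\varepsilon=\frac16\sqrt{n/T}$. Then in every round the pair misses $a$ with average probability at least $1-\frac2n-\frac16\ge\frac16$. Parts 1 and 2 use this $\varepsilon$, and their reference is the same construction with $\varepsilon=0$. In both, averaging yields a fixed sequence.

*Part 1.* Take $n=K$. Independently in each round, let $x_t=e_a$ with probability $\varepsilon$, and $x_t=0$ otherwise. The average regret is at least $\varepsilon T/6=\sqrt{KT}/36$.

*Part 2.* Let $n$ be the largest odd number not exceeding $K$, so that $n\ge3K/4$. The action outside the pool, if there is one, always loses. Fix a tournament on the pool in which every action wins $(n-1)/2$ duels. Independently in each round, use this tournament or its reverse with equal probability. Then, with probability $\varepsilon$, modify it so that $a$ wins all its duels.

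Action $a$ always has minimal Borda loss. In a modified round it leads every other action by at least $(n-1)/(2K)\ge\frac14$. The average regret is thus at least $\varepsilon T/24\ge\sqrt{KT}/170$.

*Part 3.* As $\Delta_2\le2\Delta_1$, some $k\ge2$ maximises $k/\Delta_k$. Assign the ranks $0,\dots,k$ uniformly at random to a pool of $n=k+1$ actions. The other actions have fixed ranks $k+1,\dots,K-1$.

Rank $0$ has expected outcome $\Delta_j$ against rank $j$ for $1\le j\le k$. Every pool action has expected outcome $\Delta_j$ against rank $j>k$. All other duels are fair. In the reference, all duels within the pool are fair, so we may take $\varepsilon=\Delta_k$.

Let $f_\omega(i,j)=\min\{\operatorname{rank}i,\operatorname{rank}j,k\}/k$. By the choice of $k$, we have $\Delta_j\ge j\Delta_k/k$ for $j\le k$. So the regret of a round is at least $\Delta_kf_\omega(A_t,B_t)$.

For two distinct pool actions, $f_\omega$ has average $(k-1)/(3k)\ge\frac16$. For any other pair, its average is at least $\frac12$. By (5.5), each round with $t-1\le n/(144\Delta_k^2)$ costs at least $\Delta_k/12$ on average. No round has negative regret, so the total is at least $n/(1728\Delta_k)$. Finally, $H\le(k/\Delta_k)\sum_{j<K}1/j$. ∎

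Part 2 is matched by a direct use of a known result. `Tsallis-INF` has pseudo-regret at most $4\sqrt{KT}+1$ for adversarial losses in $[0,1]$ (Zimmert and Seldin, 2021, Theorem 1). As in Hilgendorf's reduction, let it choose $A_t$, draw $B_t$ uniformly (here from all of $[K]$), and feed back $(1-Y_t)/2$. Given $A_t=i$, this feedback has mean $\ell_t^i$. Hence $R^B(T)\le4\sqrt{KT}+1$, and the minimax Borda weak regret is $\Theta(\sqrt{KT})$.

## 6 Discussion

Under the linear link, `Power+TINF` has minimax-optimal weak regret up to a constant. Without retuning, it has regret $O(\sum_i1/\Delta_i)$ whenever one action consistently beats the others. For general links and fixed $K\ge3$, the minimax weak regret is $\Theta(\sqrt T)$ if $\rho\ge(K-2)/(K-1)$, and $\Theta(T)$ otherwise.

The improvements are in the order of the bounds. Our constants are not optimised, and $10\sqrt{KT}$ is numerically larger than $\sqrt{3(K-1)T\log K}$ for any practical $K$. We have not evaluated the algorithms experimentally. In the Borda setting, our contribution is the lower bound only.

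Two questions remain. Over matrices with prescribed gaps, Theorem 5.4 shows that $H$ is optimal up to a constant for equal gaps, and up to $O(\log K)$ whenever the two smallest gaps are within a factor of two. We do not know the exact rate for every gap vector. We also do not know whether the factor $\sqrt{\log K}$ in Theorem 5.3 is needed for links at the threshold.

## Appendix A: Proof of Lemma 5.1

In this appendix, actions are written as subscripts. Fix $b$, and regard $\lambda$, $z_i=\lambda+L_i$, $q$ and $p$ as functions of $u\ge0$ along the path $L+ue_b$. Implicit differentiation of $\sum_iz_i^{-2}=\sigma^{-2}$ gives
$$\lambda'=-p_b,\qquad z_b'=1-p_b,\qquad z_j'=-p_b\quad(j\ne b).$$
Thus $q_b$ is non-increasing.

Consider the odds $o=(1-p_b)/p_b=\sum_{j\ne b}(z_b/z_j)^3$. The $j$-th summand has logarithmic derivative $3((1-p_b)/z_b+p_b/z_j)$. Since $1/z_i=\sqrt{q_i}/\sigma\le1/\sigma$,
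$$0\le\frac{o'}o\le\frac3\sigma\min\{1,\sqrt{q_b}+p_b\},\qquad -p_b'=p_b(1-p_b)\frac{o'}o .$$
So $p_b$ is non-increasing as well, and
$$1-p_b(u)=o(u)p_b(u)\le e^{3u/\sigma}(1-p_b(0)).$$

From now on, quantities without an argument are taken at $u=0$. By Taylor's formula, the expression defining $d_b$ equals $\int_0^v(v-u)(-p_b'(u))\,du$. Using $v\le1/q_b$, we obtain
$$q_bd_b\le\frac3{2\sigma}\,\frac{p_b}{q_b}\min\big\{\sqrt{q_b}+p_b,\ e^{3/(\sigma q_b)}(1-p_b)\big\}.$$
As $p_b/q_b=\sqrt{q_b}/W\le1/W$, this gives
$$q_bd_b\le\frac3{2\sigma W}\min\Big\{q_b+\frac{q_b^2}W,\ \ e^{3/(\sigma q_b)}(1-p_b)\Big\}. \tag{A.1}$$

Sum the first term of the minimum over $b$, and use $\sum_bq_b^2\le W$. This yields $\sum_bq_bd_b\le3/(\sigma W)$, which proves the lemma when $y=1-q_a\ge\frac13$.

Now let $y<\frac13$. For $b\ne a$ we have $q_b<\frac13<(\frac23)^{3/2}\le W$. The minima in (A.1) for these actions therefore sum to at most $2y$.

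For $b=a$, use $\sum_{j\ne a}q_j^{3/2}\le y^{3/2}$ and $y^{3/2}+(1-y)^{3/2}\ge2^{-1/2}$ to get
$$1-p_a\le\frac{y^{3/2}}{y^{3/2}+(1-y)^{3/2}}\le\sqrt2\,y^{3/2}\le\sqrt{2/3}\;y .$$
Since $\sigma q_a\ge2$, the minimum in (A.1) is at most $e^{3/2}\sqrt{2/3}\,y\le4y$. Altogether,
$$\sum_bq_bd_b\le\frac3{2\sigma W}\cdot6y=\frac{9y}{\sigma W}.\qquad∎$$

## Appendix B: Proof of Lemma 5.2

Fix numbers $\delta_i>0$ for $i\ne a$, and let $\delta_a=0$. With $y_t=1-q_t^a$, put
$$\mu_t=\frac{y_t}{W_t\sqrt t}-\sum_{i}\delta_ip_t^i .$$
We bound $\sum_t\mu_t$ by counting, for each $\mu>0$, the rounds with $\mu_t>\mu$. Let
$$h=\sum_{i\ne a}(\delta_i+\mu)^{-2},\qquad Z_t=\sum_{i=1}^K(\delta_i+\mu)(q_t^i)^{3/2}.$$
Multiplying by $W_t$ shows that $\mu_t>\mu$ is equivalent to $t<y_t^2/Z_t^2$.

Apply Hölder's inequality once over $i\ne a$ and once over all $i$:
$$y_t\le Z_t^{2/3}h^{1/3},\qquad 1\le Z_t^{2/3}(h+\mu^{-2})^{1/3}.$$
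Multiply the square of the first inequality by the second. The subadditivity of $x^{1/3}$ and $x^{2/3}$ then gives
$$\frac{y_t^2}{Z_t^2}\le h^{2/3}(h+\mu^{-2})^{1/3}\le h+\frac{h^{2/3}}{\mu^{2/3}}\le\sum_{i\ne a}\Big(\frac1{(\delta_i+\mu)^2}+\frac1{(\delta_i+\mu)^{4/3}\mu^{2/3}}\Big).$$
The right side does not depend on $t$, so it bounds the number of rounds with $\mu_t>\mu$.

Over $\mu\in(0,\infty)$, the first term integrates to $1/\delta_i$. The second has antiderivative $\frac3{\delta_i}\big(\frac\mu{\delta_i+\mu}\big)^{1/3}$ and integrates to $3/\delta_i$. Hence
$$\sum_t\mu_t\le\int_0^\infty\big|\{t:\mu_t>\mu\}\big|\,d\mu\le\sum_{i\ne a}\frac4{\delta_i}.$$
By the definition of $\mu_t$, this means
$$\sum_t\frac{y_t}{W_t\sqrt t}\le\sum_{i\ne a}\Big(\frac4{\delta_i}+\delta_i\sum_tp_t^i\Big).$$
Choosing $\delta_i=2(\sum_tp_t^i)^{-1/2}$ proves the lemma. ∎
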